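\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{An Approximate Max-Flow Min-Cut Theorem for Networks with Eavesdropping Nodes and Local Keys}
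\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a secret message to a terminal over a directed network, possibly with cycles. A passive adversary observes an unknown set of $z$ nodes, and every node can generate private random keys. We determine the capacity of every such network to within a factor $2z+1$. The outer bound is a cut bound that holds for all codes, including non-linear and interactive ones, even if the observed nodes are known in advance. A polynomial-time algorithm constructs a perfectly secure code, using only XORs, whose rate is at least a $1/(2z+1)$ fraction of this bound. A loss linear in $z$ is unavoidable on both sides: the cut bound can exceed the capacity by a factor $\Omega(z)$, and the capacity can exceed the best rate of our class of codes by a factor approaching $z+1$. The assumption on keys cannot be dropped. If only the source and the terminal generate keys, there are cyclic networks whose capacity against two unknown nodes is arbitrarily small, although rate $1$ is achievable against any two known nodes.
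\end{abstract}

\section{Introduction}

In secure network coding, a message must cross a network without revealing anything to an eavesdropper who sees an unknown part of the traffic. Cai and Yeung~\cite{CY} solved the case in which the links have equal capacities, any $z$ of them may be tapped, and all keys come from the source. The capacity is then given by a minimum cut.

The picture changes when the eavesdropper occupies nodes. Che, Chen, Ho, Jaggi and Langberg~\cite{Che} characterized the best rate of routing-only schemes by a linear program (LP). They showed by example that coding inside the network can raise the rate, and that keys generated inside the network can raise it further. They left the capacity under general codes open.

An exact answer appears to be out of reach. Cui, Ho and Kliewer~\cite{CHK} proved NP-hardness when the tappable links are restricted or have unequal capacities. Huang {\it et al.}~\cite{HHLK1} showed that with keys at every node, a single tapped link already makes the problem as hard as multiple-unicast network coding. Known results include criteria for a positive rate~\cite{FY,Jain}, cut-set bounds that account for reverse edges~\cite{HHLK2}, and the capacity against link taps when a single node generates keys~\cite{CLE}. Node eavesdroppers have also been studied recently for key distribution~\cite{SL}. We are not aware of an earlier approximation of the capacity, with keys at every node, by a factor independent of the network.

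The usual cut is of no use for this purpose. Consider the four edges $s\to a$, $a\to t$, $k\to s$, $k\to t$. Deleting $a$ leaves no path from the source $s$ to the terminal $t$, so routing has rate $0$ against one node. Yet $k$ can give $s$ and $t$ a one-time pad, and rate $1$ is secure against either $a$ or $k$. Secrecy can travel against the direction of an edge, and an observed node remains useful for carrying public data.

In this paper we give a cut that captures both effects, and we prove an approximate max-flow min-cut theorem for it. With keys at every node, the capacity against $z$ unknown nodes lies between $\kappa_z/(2z+1)$ and the cut value $\kappa_z$. The lower bound is attained by an XOR code that can be found in polynomial time. In particular, the hard single-tap problem of~\cite{HHLK1} has a polynomial-time $3$-approximation. We also show that the worst-case ratio of $\kappa_z$ to the capacity is $\Theta(z)$, and that the theorem fails by an unbounded factor if only $s$ and $t$ generate keys.

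Several ingredients come from earlier work. The code that sends one secure bit over a suitably connected subgraph goes back to Franklin and Yung~\cite{FY} and Jain~\cite{Jain}; see~\cite{Ando} for a recent undirected treatment. Our outer bound uses the conditional mutual information argument of Maurer~\cite{Maurer} and Ahlswede and Csisz\'ar~\cite{AC}. Raising connectivity one unit at a time is standard in network design~\cite{WGMV}. The closest quantitative result is the factor $z+1$ between robust flows and interdiction cuts, due to Bertsimas, Nasrabadi and Orlin~\cite{BNO}. It settles the analogous question for keys at the source alone (Remark~\ref{rem:source}). The main new steps are an augmentation lemma that matches our cut (Lemma~\ref{lem:aug}) and a multi-scale converse showing that the order of the factor is right (Theorem~\ref{thm:cutgap}).

\subsection{Notational Conventions}

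Sets are written in calligraphic type and random variables in boldface. Information is measured in bits. For an edge set $\cF$ we write $c(\cF)$ for its total capacity. A {\it weak path} is a simple path that may traverse edges in either direction.

\section{Model}

\subsection{Network Model}

The network is a finite directed multigraph $(\cV,\cE)$ without loops. Cycles are allowed. Each edge $e$ has a rational capacity $c(e)>0$. There is a source $s$, a terminal $t\ne s$, a set $\cW\subseteq\cV\setminus\{s,t\}$ of {\it exposed nodes}, and a set $\cK\ni s$ of {\it key nodes}. Our main case is $\cK=\cV$. The basic model of~\cite{Che} has unit capacities, all internal nodes exposed, and $\cK=\{s\}$.

\subsection{Source and Network Encoding}

In a code of length $n$ and rate $R$, the source holds a message $\bM$ of $\lceil nR\rceil$ uniform bits. Each key node holds a private finite random variable, its {\it key}. The message and the keys are mutually independent.

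The code follows a finite schedule fixed in advance. In each step one symbol is sent on one edge, and this symbol is an arbitrary function of what the tail of the edge knows so far. The symbols sent on $e$ take at most $nc(e)$ bits in total. This includes all codes that operate in time slots. The codes we construct can be run in time slots by pipelining.

For $\cA\subseteq\cV$, let $\bY_\cA$ be everything known to the nodes of $\cA$. It consists of their keys, the symbols they have received, and $\bM$ if $s\in\cA$.

\subsection{Adversarial Models and Communication Goals}

The adversary is passive. It chooses $\cZ\subseteq\cW$ with $|\cZ|\le z$ and observes $\bY_\cZ$. A sequence of codes is {\it secure against $\cZ$} if $I(\bM;\bY_\cZ)=o(n)$. We consider two goals.

\noindent 1) {\bf Unknown nodes:} One sequence of codes must be secure against every such $\cZ$.

\noindent 2) {\bf Known nodes:} The adversary announces $\cZ$, and the codes may depend on it.

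\subsection{Terminal Decoding and Capacities}

A rate is {\it achievable} if there are secure codes of that rate for which $t$ recovers $\bM$ with error probability tending to zero. Let $C_z$ be the supremum of the achievable rates against unknown nodes. Let $C_z^*$ be the supremum against a known set $\cZ$, minimized over $\cZ$. Clearly $C_z\le C_z^*$. The codes we construct have zero error and zero leakage, so our results also hold under these stricter requirements.

\begin{remark}
Tapped links are a special case. Subdivide each tappable link, and let $\cW$ be the set of middle nodes. A code for the original network works in the new one when the middle nodes forward what they receive. Conversely, the tail of a link can simulate its middle node, and a tap on the link then sees only part of what that node knows.
\end{remark}

\section{Preliminaries}

\subsection{Bundle Linear Program}

The LP of~\cite{Che} assigns flow to directed paths. Ours assigns it to the following subgraphs.

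\begin{definition}[Bundle]
For $k\ge1$, an edge set $\cS$ is a $k$-bundle if
\begin{enumerate}
\item[(B1)] every node met by $\cS$ has a directed path to $t$ in $\cS$, and
\item[(B2)] for every $\cZ\subseteq\cW$ with $|\cZ|<k$, some weak $s$--$t$ path in $\cS$ avoids $\cZ$.
\end{enumerate}
\end{definition}

By Menger's theorem, (B2) holds exactly when $\cS$ contains $k$ weak $s$--$t$ paths, not necessarily distinct, no two of which share an exposed node. The next LP has one variable $y(\cS)\ge0$ for each $(z+1)$-bundle.

\smallskip
\noindent{\bf Bundle LP}
\begin{align*}
\nu_z=\max\quad&\sum_{\cS}y(\cS)\\
\text{subject to}\quad&\sum_{\cS\ni e}y(\cS)\le c(e)\quad\text{for all }e\in\cE.
\end{align*}

\subsection{Barriers}

\begin{definition}[Barrier]
A barrier is a partition $(\cA,\cB,\cZ,\cO)$ of $\cV$ with $s\in\cA$ and $t\in\cB$. The parts $\cZ$ and $\cO$ may be empty. Its edge set $\cF$ consists of all edges between $\cA$ and $\cB$, in either direction, and all edges from $\cO$ to $\cV\setminus\cO$.
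\end{definition}

Thus edges leaving $\cZ$ and edges entering $\cO$ are free, as are edges from $\cA\cup\cB$ to $\cZ$. Let $\mu_0$ be the ordinary min-cut from $s$ to $t$, and define
\[
\kappa_z=\min\Bigl\{\mu_0,\ \min c(\cF)\Bigr\},
\]
where the inner minimum is over barriers with $\cZ\subseteq\cW$ and $|\cZ|\le z$. The value $\kappa_z$ is non-increasing in $z$.

\subsection{An Information Inequality}

We use a standard Shearer-type inequality (see~\cite{MT} for the general family).

\begin{lemma}\label{lem:shearer}
Let $\bT=(\bT_1,\dots,\bT_m)$ have independent components given $\bV$, and let $\bU$ be arbitrary. If a random index set $\cR$ contains each index with probability at most $p$, then
\[
\mathbb{E}_\cR\, I(\bU;\bT_\cR|\bV)\le p\,I(\bU;\bT|\bV).
\]
\end{lemma}
\begin{proof}
Expand $I(\bU;\bT_\cR|\bV)$ by the chain rule. By conditional independence, the term for $r\in\cR$ equals $I(\bU,\bT_{\{r'\in\cR:r'<r\}};\bT_r|\bV)$. This is at most
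\[
I(\bU,\bT_{<r};\bT_r|\bV)=I(\bU;\bT_r|\bT_{<r},\bV).
\]
Average over $\cR$ and apply the chain rule again.
\end{proof}

\section{Main Results}

The first two theorems form the max-flow min-cut theorem.

\begin{theorem}\label{thm:outer}
For every network, every set of key nodes and every $z$, we have $C_z^*\le\kappa_z$.
\end{theorem}

\begin{theorem}\label{thm:inner}
Suppose that every node is a key node. Then for every network and every $z$,
\[
\frac{\kappa_z}{2z+1}\le\nu_z\le C_z .
\]
A rational solution of the Bundle LP of value at least $\kappa_z/(2z+1)$ can be found in time polynomial in the size of the network, uniformly in $z$. It describes a binary linear code of that rate with zero error and zero leakage.
\end{theorem}

With keys everywhere, therefore, no code beats these XOR codes by a factor greater than $2z+1$, even if it is told where the adversary is. The next two theorems show that neither $\kappa_z$ nor $\nu_z$ approximates the capacity within $o(z)$. In Theorems~\ref{thm:cutgap}--\ref{thm:two}, all edges have unit capacity and all internal nodes are exposed.

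\begin{theorem}\label{thm:cutgap}
For every $z\ge5$ there is an acyclic network, with keys at every node, in which $\kappa_z>z/16$ and $C_z\le C_z^*\le2$.
\end{theorem}

\begin{theorem}\label{thm:flowgap}
For all $N>z\ge1$ there is an acyclic network in which $\nu_z\le N/(z+1)$ and $C_z\ge N-z$. The rate $N-z$ needs keys only at the source.
\end{theorem}

When only some nodes generate keys, no bound that is valid against known nodes can approximate $C_z$ within a function of $z$.

\begin{theorem}\label{thm:two}
For every $N\ge2$ there is a cyclic network with $2N$ internal nodes and $\cK=\{s,t\}$ in which $C_2^*\ge1$ and $C_2\le1/(N-1)$.
\end{theorem}

\begin{table}[h]
\centering
\caption{The gain from knowing the observed nodes}
\begin{tabular}{|l|l|l|}
\hline
Key nodes & Worst case of $C_z^*/C_z$ & Reference\\ \hline\hline
$s$ only & at most $z+1$ & \cite{Che,BNO}; Remark~\ref{rem:source}\\ \hline
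$s$ and $t$ & unbounded for $z=2$ & Theorem~\ref{thm:two}\\ \hline
all nodes & at most $2z+1$ & Theorems~\ref{thm:outer} and~\ref{thm:inner}\\ \hline
\end{tabular}
\end{table}

\section{Proofs}

\subsection{The Outer Bound}

\begin{lemma}\label{lem:potential}
For every code of length $n$ and every barrier,
\[
I(\bY_\cA;\bY_\cB|\bY_\cZ)\le n\,c(\cF).
\]
\end{lemma}
\begin{proof}
Follow $\Phi=I(\bY_\cA;\bY_\cB|\bY_\cZ)$ through the schedule. It starts at $0$, since the keys and the message are independent. Consider a step that sends $\bX$ on an edge $e$. If the head of $e$ lies in $\cO$, nothing changes. Up to exchanging $\cA$ and $\cB$, we may otherwise assume that the head lies in $\cA$, or that it lies in $\cZ$ and the tail is not in $\cB$. In both cases the new value of $\Phi$ is at most
\[
I(\bY_\cA,\bX;\bY_\cB|\bY_\cZ)\le\Phi+H(\bX|\bY_\cA,\bY_\cZ),
\]
where the $\bY$'s are taken before the step. If the tail of $e$ lies in $\cA\cup\cZ$, the last term is zero. Otherwise $e\in\cF$, and the term is at most the length of $\bX$. Summing over the steps proves the lemma.
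\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:outer}:}
Consider a minimum cut. Everything known on its terminal side is a function of the keys on that side and of the at most $n\mu_0$ bits entering it. Hence every achievable rate is at most $\mu_0$.

Now fix a barrier with $\cZ\subseteq\cW$ and $|\cZ|\le z$, and take codes secure against $\cZ$. Then
\[
H(\bM)=I(\bM;\bY_\cZ)+I(\bM;\bY_\cB|\bY_\cZ)+H(\bM|\bY_\cB,\bY_\cZ).
\]
The first term is $o(n)$ by secrecy, and the last is $o(n)$ by Fano's inequality. The middle term is at most $nc(\cF)$ by Lemma~\ref{lem:potential}. \hfill$\square$

\subsection{Coding on a Bundle}

For completeness we describe the one-bit code (cf.~\cite{FY,Jain}).

\begin{lemma}\label{lem:bit}
If every node is a key node, a $(z+1)$-bundle $\cS$ carries one message bit with zero error and zero leakage against any $z$ exposed nodes, using one bit on each of its edges.
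\end{lemma}
\begin{proof}
By (B1), $\cS$ contains a tree that spans its nodes and is directed towards $t$. First, the tail of each non-tree edge of $\cS$ sends a fresh uniform bit on it. The tree edges are then used in order from the leaves to $t$.

{\bf Source:} On its outgoing tree edge, $s$ sends the XOR of $\bM$ and the bits on all its other incident edges in $\cS$.

{\bf Intermediate Nodes:} Every node other than $s$ and $t$ does the same without $\bM$.

{\bf Terminal:} The bits at $s$ have parity $\bM$, and those at each intermediate node have parity $0$. Every edge has two ends, so the bits at $t$ have parity $\bM$.

Given $\bM$, the vector of bits is uniform over the solutions of these parity constraints, because the non-tree bits parametrize the solutions. Fix $\cZ$. By (B2), some weak $s$--$t$ path in $\cS$ avoids it. Flipping the bits on this path is a bijection from the solutions for $\bM=0$ to those for $\bM=1$, and it changes no edge incident to $\cZ$. The keys of $\cZ$ are bits on such edges. Hence $\bY_\cZ$ is independent of $\bM$.
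\end{proof}

\subsection{Building Bundles}

A bundle can be made to withstand one more node at a small expected cost on every edge.

\begin{lemma}\label{lem:aug}
Let $j\ge1$, suppose $\kappa_j>0$, and let $\cS$ be a $j$-bundle. There is a random $(j+1)$-bundle $\cS'\supseteq\cS$ such that
\[
\Pr(e\in\cS'\setminus\cS)\le 2c(e)/\kappa_j\quad\text{for all }e\in\cE.
\]
Its distribution has polynomial support and is computable in polynomial time.
\end{lemma}

\begin{proof}
Choose weak $s$--$t$ paths $P_1,\dots,P_j$ in $\cS$, no two of which share an exposed node. Call a node {\it old} if $\cS$ meets it, and {\it new} otherwise. Call it {\it occupied} if it is exposed and lies on some $P_i$.

We define an auxiliary flow network $\cD$. It has vertices $v^-$ and $v^+$ for each node $v$, and a vertex $[e]$ for each edge $e$ from a new node to an old node. Its arcs of infinite capacity are
\begin{enumerate}
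\item[(I1)] $v^+\to v^-$, for every $v$;
\item[(I2)] $v^-\to v^+$, for every old $v$ that is not occupied;
\item[(I3)] $v^-\to u^+$, whenever $u$ immediately precedes $v$ on some $P_i$, read from $s$ to $t$;
\item[(I4)] $[e]\to v^-$ and $[e]\to u^+$, for every vertex $[e]$, where $e=(u,v)$.
\end{enumerate}
Each edge $e=(u,v)$ also gives two arcs of capacity $c(e)$:
\[
\begin{array}{l|c|c}
 & \text{forward arc} & \text{backward arc}\\ \hline
u\text{ old} & u^+\to v^- & v^+\to u^-\\
u\text{ new},\ v\text{ new} & u^-\to v^- & v^+\to u^+\\
u\text{ new},\ v\text{ old} & u^-\to[e] & v^+\to u^+
\end{array}
\]
Informally, a path in $\cD$ that runs through new nodes follows edges on the $-$ copies and opposes them on the $+$ copies. Turning from the first mode to the second creates a node that must send a bit towards $t$. Among new nodes this turn is therefore allowed only through a vertex $[e]$, which pays for an edge into $\cS$.

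{\bf Step 1:} {\it Every $s^+$--$t^-$ cut of $\cD$ has capacity at least $\kappa_j$.}
Let $\cR$ be the source side of a cut of finite capacity, so that no infinite arc leaves $\cR$. Put
\[
\cA=\{v:v^+\in\cR\},\qquad \cB=\{v:v^-\notin\cR\}.
\]
These sets contain $s$ and $t$ respectively, and they are disjoint by (I1). Every other node has $v^-\in\cR$ and $v^+\notin\cR$. Put it in $\cZ$ if it is old and in $\cO$ if it is new. This defines a barrier.

By (I2), every node of $\cZ$ is occupied. If $v\in\cZ$ lies on $P_i$, then (I3) and (I1) place all earlier nodes of $P_i$ in $\cA$. So each $P_i$ contains at most one node of $\cZ$. It follows that $\cZ\subseteq\cW$ and $|\cZ|\le j$.

We check that one of the two arcs of each $e=(u,v)\in\cF$ leaves $\cR$.
\begin{itemize}
\item Let $v\in\cB$ and $u\in\cA\cup\cO$. Then $u^-\in\cR$, and also $u^+\in\cR$ if $u$ is old. We have $v^-\notin\cR$, so by (I4) $[e]\notin\cR$ if this vertex exists. The forward arc leaves $\cR$.
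\item Let $v\in\cA$ and $u\in\cB\cup\cO$. Then $v^+\in\cR$ and $u^+\notin\cR$, and also $u^-\notin\cR$ if $u$ is old. The backward arc leaves $\cR$.
\item Let $v\in\cZ$ and $u\in\cO$. Then $u$ is new, $v$ is old and $u^-\in\cR$. Since $u^+\notin\cR$, (I4) gives $[e]\notin\cR$. The forward arc leaves $\cR$.
\end{itemize}
The cut therefore has capacity at least $c(\cF)\ge\kappa_j$.

For an $s^+$--$t^-$ path $\Pi$ in $\cD$, let $\cS_\Pi$ consist of $\cS$ and of every edge that has one of its two arcs on $\Pi$.

{\bf Step 2:} {\it $\cS_\Pi$ satisfies (B1).}
Old nodes already reach $t$. Every new node $u$ met by $\cS_\Pi$ has $u^-$ or $u^+$ on $\Pi$.

The only arcs leaving $u^-$ are forward arcs. So if $u^-$ is on $\Pi$, then $\cS_\Pi$ contains an edge $(u,v)$ such that $v$ is old or $v^-$ comes later on $\Pi$. Repeating this leads from $u$ to an old node.

The only arcs entering $u^+$ are backward arcs of edges leaving $u$, and arcs from vertices $[e]$ where $e$ leaves $u$. A vertex $[e]$ is entered only by the forward arc of $e$. So if $u^+$ is on $\Pi$, then $\cS_\Pi$ contains an edge $(u,v)$ such that $v$ is old or $v^+$ comes earlier on $\Pi$. Repeating this also leads to an old node.

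{\bf Step 3:} {\it $\cS_\Pi$ satisfies (B2) with $k=j+1$.}
Suppose that some $\cZ\subseteq\cW$ with $|\cZ|\le j$ meets every weak $s$--$t$ path in $\cS_\Pi$. Then $\cZ$ consists of exactly one node from each $P_i$, so all its nodes are occupied. Let $\cU$ be the set of nodes joined to $s$ by a weak path in $\cS_\Pi$ that avoids $\cZ$, and put
\begin{align*}
\cR={}&\{v^+:v\in\cU\}\cup\{v^-:v\in\cU\cup\cZ\}\\
&\cup\{[e]:e\in\cS_\Pi\text{ and the tail of }e\text{ is in }\cU\}.
\end{align*}
Then $s^+\in\cR$ and $t^-\notin\cR$. We obtain a contradiction by showing that no arc of $\Pi$ leaves $\cR$.

This is clear for (I1), and it holds for (I2) because the nodes of $\cZ$ are occupied. For (I3), the nodes of $P_i$ after its node in $\cZ$ are joined to $t$ without meeting $\cZ$, so they are not in $\cU$. Thus if $v\in\cU\cup\cZ$, its predecessor $u$ on $P_i$ comes before the node in $\cZ$, and $u\in\cU$.

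The remaining arcs of $\Pi$ are forward, backward or (I4) arcs of an edge $e\in\cS_\Pi$. Suppose such an arc starts in $\cR$. Since $\cZ$ has no new nodes, one end of $e$ lies in $\cU$, and hence both ends lie in $\cU\cup\cZ$. The arc ends at $x^-$ for an end $x$ of $e$, or else at $u^+$ or $[e]$, where $u$ is the tail of $e$ and is new. In the latter case $u\in\cU$. So the arc ends in $\cR$.

{\bf Step 4:} {\it Sampling.}
The cut $\{s^+,s^-\}$ is finite. By Step~1, $\cD$ has a maximum $s^+$--$t^-$ flow of finite value at least $\kappa_j$. Decompose it into paths and cycles, choose a path $\Pi$ with probability proportional to its flow, and let $\cS'=\cS_\Pi$. Each of the two arcs of $e$ lies on $\Pi$ with probability at most $c(e)/\kappa_j$. Only maximum flows and path decompositions were used, so the construction takes polynomial time.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:inner}:}
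Given a rational solution $y$ of the Bundle LP, choose $n$ so that all $ny(\cS)$ are integers. Run $ny(\cS)$ independent copies of the code of Lemma~\ref{lem:bit} on each bundle $\cS$. This respects the capacities, and it shows that $C_z\ge\nu_z$.

For the lower bound on $\nu_z$ we may assume $\kappa_z>0$. A directed $s$--$t$ path is a $1$-bundle, so a maximum flow gives a random $1$-bundle that contains each $e$ with probability at most $c(e)/\mu_0$. Applying Lemma~\ref{lem:aug} for $j=1,\dots,z$ gives a random $(z+1)$-bundle $\cS$ with
\[
\Pr(e\in\cS)\le c(e)\Bigl(\frac1{\mu_0}+\sum_{j=1}^z\frac2{\kappa_j}\Bigr)\le c(e)\,\frac{2z+1}{\kappa_z}.
\]
Its distribution, multiplied by $\kappa_z/(2z+1)$, is feasible for the Bundle LP.

For the running time, we may assume $z\le|\cW|$. After each augmentation, solve the packing LP restricted to the bundles just produced. Replace the current distribution by a normalized basic optimal solution. This does not increase $\max_e\Pr(e\in\cS)/c(e)$, and it leaves at most $|\cE|$ bundles, with weights of polynomial size. The algorithm never needs the values $\kappa_j$. If one of its maximum flows is zero, then $\kappa_z=0$ and it returns $y=0$. \hfill$\square$

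\subsection{A Linear Gap Between the Cut and the Capacity}

\noindent{\it Proof of Theorem~\ref{thm:cutgap}:}
Let $L\ge2$ be the largest integer with $2^{L+1}-3\le z$, and put $m=2^{L-2}$. Then $z/16<m\le z$.

The network has a relay $g$ with $m$ edges from $s$ and $m$ edges to $t$. For $i=2,\dots,L$ it has $2^i$ {\it gateways of stage $i$}, each with $2^{L-i}$ edges to $t$. A {\it type} selects exactly three quarters of the gateways of every stage. List the selected gateways as $h_1,\dots,h_\sigma$ in non-decreasing order of stage. A {\it chain} of this type has its own nodes $k_0,\dots,k_\sigma,y_1,\dots,y_\sigma$, the edges
\[
s\leftarrow k_0\to y_1\leftarrow k_1\to y_2\leftarrow\cdots\to y_\sigma\leftarrow k_\sigma\to t,
\]
and an edge $y_\ell\to h_\ell$ for each $\ell$. The network contains $2z$ chains of every type. It is acyclic, and $\mu_0=m$.

{\bf Step 1:} {\it $\kappa_z=m$.}
Suppose that a barrier has $|\cZ|\le z$ and $|\cF|<m$. Every type then has a chain with no node in $\cZ$ and no edge in $\cF$. On this chain $k_0\in\cA$ and $k_\sigma\in\cB$. If $y_\ell\in\cA\cup\cB$, then $k_{\ell-1}$ and $k_\ell$ lie in the same part as $y_\ell$. Hence some $y_\ell$ lies in $\cO$. Its outgoing edge is not in $\cF$, so $h_\ell\in\cO$.

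Thus every type selects a gateway in $\cO$. It follows that for some $i$, more than a quarter of the gateways of stage $i$ lie in $\cO$. Their edges to $t$ are all in $\cF$, so $|\cF|>2^{i-2}2^{L-i}=m$, a contradiction.

{\bf Step 2:} {\it A sequence of information quantities.}
Let the adversary observe $g$ and all the gateways, which is $2^{L+1}-3\le z$ nodes. Take codes of an achievable rate $R\le m$. We use the following variables.
\begin{itemize}
\item $\bQ$ consists of the keys of the observed nodes and of $t$.
\item $\bX$ consists of the symbols sent from $s$ to $g$.
\item $\bT_r$ consists of the symbols sent directly to $t$ by chain $r$, and $\bT$ is the tuple of all $\bT_r$.
\item $\bV_h$ and $\bW_h$ consist of the symbols received and sent by gateway $h$. Note that $\bW_h$ is a function of $(\bV_h,\bQ)$.
\end{itemize}
No edge enters a chain, so the symbols sent by a chain are functions of its own keys. Different chains are therefore independent, and they remain so given $\bQ$ and any collection of the $\bV_h$.

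For each stage $i$, choose a gateway $\gamma_i$ uniformly and independently. For $i=1,\dots,L$ define
\begin{align*}
\bV^{(i)}&=(\bV_h:h\notin\{\gamma_2,\dots,\gamma_i\}),\\
\bU_i&=(\bM,\bX,\bW_{\gamma_2},\dots,\bW_{\gamma_i}),\\
\alpha_i&=I(\bU_i;\bT|\bV^{(i)},\bQ),
\end{align*}
where $\alpha_i$ is evaluated with the $\gamma$'s fixed. We have $\alpha_1\le H(\bM)+H(\bX)\le2mn$.

{\bf Step 3:} {\it For $i\ge2$,}
\begin{equation}\label{eq:rec}
\mathbb{E}\,\alpha_i\le2^{L-i}n+\tfrac14\,\mathbb{E}\,\alpha_{i-1}.
\end{equation}
Since $H(\bW_{\gamma_i})\le2^{L-i}n$, it suffices to bound $I(\bU_{i-1};\bT|\bV^{(i)},\bQ)$. Let $\cR$ be the set of chains whose type does not select $\gamma_i$. Each other chain has a node $y_\ell$ attached to $\gamma_i$. Call its nodes $k_\ell,y_{\ell+1},k_{\ell+1},\dots,k_\sigma$ {\it late}.

The symbols sent by late nodes, which include $\bT_r$ for $r\notin\cR$, are functions of the keys of late nodes. On the other hand, $\bU_{i-1}$, $\bT_\cR$, $\bQ$ and the rest of $\bV^{(i)}$ are functions of $\bM$ and the other keys. Here we use that the output of $y_\ell$ is absent from $\bV^{(i)}$, and that the nodes attached to earlier stages precede $y_\ell$ on the chain. Hence
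\[
I(\bU_{i-1};\bT|\bV^{(i)},\bQ)=I(\bU_{i-1};\bT_\cR|\bV^{(i)},\bQ).
\]
The symbols $\bV_{\gamma_i}$ come from chains outside $\cR$, so they are independent of $\bT_\cR$ given $(\bV^{(i)},\bQ)$. The right-hand side is therefore at most
\[
I(\bU_{i-1},\bV_{\gamma_i};\bT_\cR|\bV^{(i)},\bQ)=I(\bU_{i-1};\bT_\cR|\bV^{(i-1)},\bQ).
\]
In the last expression only $\cR$ depends on $\gamma_i$, and each chain lies in $\cR$ with probability $1/4$. Lemma~\ref{lem:shearer} now gives~\eqref{eq:rec}.

{\bf Step 4:} {\it $R\le2$.}
We have $\alpha_1\le2^Ln$, so induction with~\eqref{eq:rec} gives $\mathbb{E}\,\alpha_i\le2^{L-i+1}n$. Fix a choice of gateways with $\alpha_L\le2n$, and put
\[
\bE=(\bX,\bW_{\gamma_2},\dots,\bW_{\gamma_L},\bV^{(L)},\bQ).
\]
This is a function of the adversary's view and the key of $t$. That key is independent of the message and the view, because $t$ sends nothing. So $I(\bM;\bE)=o(n)$. Everything known to $t$ is a function of $(\bE,\bT)$. By Fano's inequality,
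\[
nR\le I(\bM;\bT|\bE)+o(n)\le\alpha_L+o(n)\le2n+o(n).
\]
Hence $C_z^*\le2$. \hfill$\square$

\subsection{Keys at the Source and Terminal Only}

\noindent{\it Proof of Theorem~\ref{thm:two}:}
The internal nodes are $a_1,\dots,a_N$ and $b_1,\dots,b_N$. Write $a_0=s$ and $b_{N+1}=t$. The edges are
\begin{itemize}
\item $s\to a_1$, $t\to a_N$, $b_1\to s$ and $b_N\to t$;
\item $a_i\rightleftarrows a_{i+1}$, $b_i\rightleftarrows b_{i+1}$ and $a_{i+1}\to b_i$, for $1\le i<N$;
\item $a_p\to b_{p+2}$, for $0\le p<N$.
\end{itemize}

{\bf Step 1:} {\it Known nodes.}
If $\cZ$ contains no $b_j$, route along $s,b_2,\dots,b_N,t$. If it contains no $a_i$, route along $s,a_1,\dots,a_{N-1},t$. Otherwise $\cZ=\{a_i,b_j\}$. For $i\ge j$, route along $a_0,\dots,a_{i-1},b_{i+1},\dots,b_{N+1}$. For $i<j$, the terminal sends a key along $t,a_N,\dots,a_{i+1},b_i,\dots,b_1,s$, which avoids $\cZ$. The source returns the padded message along $s,b_2,\dots,b_N,t$, which uses different edges. Thus $C_2^*\ge1$.

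{\bf Step 2:} {\it Unknown nodes.}
Take codes of an achievable rate $R$, and fix $p$ with $1\le p<N$. Let $\cZ=\{a_{p+1},b_{p+1}\}$. Let $\cA$ consist of $s$ and the internal nodes of index at most $p$, and let $\cB$ consist of the remaining nodes. The only edge between $\cA$ and $\cB$ is $a_p\to b_{p+2}$. Let $\bX_p$ be the symbols it carries. Subdivide this edge by a forwarding node, add that node to $\cZ$, and apply Lemma~\ref{lem:potential}. This gives $I(\bM;\bY_\cB|\bY_\cZ,\bX_p)=0$. By secrecy and Fano's inequality,
\begin{equation}\label{eq:rung}
nR\le H(\bX_p|\bY_\cZ)+o(n).
\end{equation}

For $0\le q<N$, let $\bT_q$ be the symbols exchanged between $a_q$ and $a_{q+1}$. Expand $H(\bT_q)$ by the chain rule in the order of the schedule. As with directed information~\cite{Massey}, write $H(\bT_q)=f_q+r_q$, where $f_q$ collects the terms of the symbols sent by $a_q$ and $r_q$ those of the symbols sent by $a_{q+1}$.

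The node $a_p$ has no key and hears only from $a_{p-1}$ and $a_{p+1}$. So its own symbols contribute nothing to the same expansion of $H(\bT_{p-1},\bT_p)$. Dropping conditioning in the other terms gives
\[
H(\bT_{p-1},\bT_p)\le f_{p-1}+r_p.
\]
Moreover, $\bX_p$ is a function of $(\bT_{p-1},\bT_p)$, and $\bT_p$ is a function of $\bY_\cZ$. Hence
\[
H(\bX_p|\bY_\cZ)\le H(\bT_{p-1},\bT_p)-H(\bT_p)\le f_{p-1}-f_p.
\]
Summing~\eqref{eq:rung} over $p$ gives $(N-1)nR\le f_0+o(n)\le n+o(n)$. \hfill$\square$

\section{Beyond Bundles}

General codes can outperform the Bundle LP by a factor approaching $z+1$. The example combines a narrow cut and a wide cut, as in~\cite{BNO}, with the key cancellation of~\cite{CHK}.

\smallskip
\noindent{\it Proof of Theorem~\ref{thm:flowgap}:}
Take relays $a_0,\dots,a_z$ and $b_1,\dots,b_N$. There are $N$ edges from $s$ to each $a_i$, one edge from each $a_i$ to each $b_\ell$, and one edge from each $b_\ell$ to $t$. By (B2), every $(z+1)$-bundle uses at least $z+1$ of the $N$ edges into $t$. So $\nu_z\le N/(z+1)$.

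Work over a field with $2^n\ge N$ elements. The source forms a polynomial of degree less than $N$. Its $z$ lowest coefficients are uniform keys, and the other $N-z$ are the message. Let $x_1,\dots,x_N$ be its values at distinct points. Any $z$ of them are independent of the message, and all $N$ determine it. The source splits each $x_\ell$ into $z+1$ uniformly random summands and sends summand $i$ to $b_\ell$ through $a_i$. The node $b_\ell$ forwards their sum to $t$.

Any set $\cZ$ of at most $z$ nodes misses some $a_i$. Its view is a function of the $x_\ell$ with $b_\ell\in\cZ$ and of the summands with index different from $i$. These summands are independent of $(x_1,\dots,x_N)$, so nothing leaks. Thus $C_z\ge N-z$. \hfill$\square$

\begin{remark}\label{rem:source}
For $\cK=\{s\}$, the corresponding approximation follows from~\cite{Che,BNO}. Let $\mu_z$ be the smallest min-cut left after deleting at most $z$ exposed nodes. The terminal side of a cut has no keys, so $C_z^*\le\mu_z$. Give each exposed node capacity $\mu_z/(z+1)$. Every cut made of nodes and edges then has capacity at least $\mu_z$, so a flow of value $\mu_z$ exists. Any $z$ nodes see at most $z\mu_z/(z+1)$ of it, and the routing LP of~\cite{Che} has value at least $\mu_z/(z+1)$. In the network of Theorem~\ref{thm:flowgap} that LP has value at most $N/(z+1)$, because some $a_i$ carries no more than this. So with keys at the source alone, the worst-case advantage of coding over that LP is exactly $z+1$.
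\end{remark}

With keys at every node, the worst-case ratio $C_z/\nu_z$ lies between $z+1$ and $2z+1$, and we have not determined its exact value. Our examples also do not show that $C_z^*/C_z$ can be linear in $z$ in this case. The jamming adversaries of~\cite{Che} are not treated here.

\end{document}
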